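# The Exact Cost of Binning in Kernel Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Binning replaces $n$ responses by $m$ bin averages before a kernel method is applied. Shi and Yu (2006) stated that, for equally spaced data on the circle, order $kn^{1/(2k+1)}$ bins preserve the asymptotic risk of periodic Gaussian kernel regularization over the $k$-th order Sobolev ellipsoid.

In this paper we optimize over all estimators and all ways of grouping the design points, in any dimension $d<2k$, for fixed or random designs with a positive Hölder density $p$. Pinsker's minimax constant can be attained from $m$ bin averages if and only if $m/n^{d/(2k+d)}\to\infty$. Up to a polynomially small remainder, the relative excess risk is then an explicit multiple of $n^{2/(2k+d)}m^{-2/d}$. The multiple contains Zador's constant for quantizing the weight $1/p$. This determines, with its constant, the number of bins needed for a prescribed small loss of efficiency.

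In the setting of Shi and Yu, we give an estimator that uses order $\sqrt k\,n^{1/(2k+1)}$ bins and has a strictly smaller risk constant than unbinned Gaussian kernel regularization. We also show that their theorem needs a correction: for $k>2$, their estimator misses the minimax rate with the stated number of bins.

KEY WORDS: Asymptotic minimax risk, Binning, Optimal quantization, Pinsker constant, Regularization, Sobolev space.

## 1 Introduction

Kernel regularization is a standard way to estimate a function $f$ from the regression model

$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the $\epsilon_i$ are independent $N(0,\sigma^2)$ variables. A direct implementation solves a linear system of size $n$. A simple remedy is to group the design points into $m$ bins and keep one average response per bin. One then wants to know how much accuracy is lost, and how the bins should be chosen.

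Without binning, the exact asymptotic minimax risk over a Sobolev ellipsoid was found by Pinsker (1980) for white noise, by Nussbaum (1985) for regression, and by Efromovich (1996) for random designs. Lin and Brown (2004) showed that periodic Gaussian kernel regularization attains the minimax rate, with a constant larger than Pinsker's. Shi and Yu (2006) applied that method to averages over equal bins of an equally spaced one-dimensional design. Their main theorem (Theorem 5 in the technical report version) states that the constant of Lin and Brown is retained with $m=O(kn^{1/(2k+1)})$.

Later work has mostly used other summaries of the data. Nyström approximation (Alaoui and Mahoney 2015, Rudi et al 2015), random sketching (Yang et al 2017) and nonuniform Fourier transforms (Doumèche et al 2025) retain the minimax rate with about $n^{d/(2k+d)}$ features. These are results up to constant factors. Zhu and Lafferty (2018) obtain exact constants under a different constraint, in which all the data are available and the estimate must be stored in a limited number of bits.

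A connection between grouping and clustering has appeared several times. Poor (1988) studied the loss from fine quantization in detection and parametric estimation. Zhang et al (2008) bounded the Nyström error by a $k$-means objective. For linear models with aggregated responses, Javanmard et al (2024) and Agarwal et al (2024) related the error of particular estimators to clustering objectives. To our knowledge, the minimax cost of binning over all estimators and all binnings has not been determined.

In this paper we determine it. Let $R_n$ be Pinsker's risk, $N\asymp n^{1/(2k+d)}$ the frequency cutoff of his estimator, and $\rho$ the probability density proportional to $1/p$. When $m/N^d\to\infty$, the smallest maximal risk obtainable from $m$ bin averages is

$$R(n,m)=R_n\Big\{1+\big(\kappa Z_d\|\rho\|_{d/(d+2)}+o(1)\big)\frac{N^2}{m^{2/d}}+O(n^{-a})\Big\}.\tag{2}$$

Here $a>0$, $\kappa$ is an explicit function of $k$ and $d$, and $Z_d$ is Zador's quantization constant. The lower bound allows arbitrary subsets of the design as bins, and nonlinear estimators that know all the design points.

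In section 2 we describe the model and review the known asymptotics. In section 3 we study bin averaging as an operator. In section 4 we construct a binned estimator, compute its variance and bias, and match them with a lower bound, which gives the main result, Theorem 5. In section 5 we return to the setting of Shi and Yu and compare common binning schemes. Section 6 is a summary, and the longer proofs are in the appendix.

## 2 Periodic Regression and Pinsker's Bound

### 2.1 The Regression Model

We work on the torus $[0,1)^d$ with the basis $e_l(x)=e^{2\pi\mathrm i\,l\cdot x}$, $l\in\mathbb Z^d$. We write $\|\cdot\|$ for the $L^2$ norm and the corresponding operator norm, $v_d$ for the volume of the unit ball, and $\mathcal T_L$ for the span of the $e_l$ with $|l|\le L$. For $f=\sum\theta_le_l$ put $|f|_s^2=\sum|l|^{2s}|\theta_l|^2$. For a real number $k>d/2$, the Sobolev ellipsoid is

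$$H^k(Q)=\{f\text{ real}:\ \|f\|^2+|f|_k^2\le Q\}.\tag{3}$$

Let $p$ be a positive probability density on the torus, Hölder continuous with exponent $\gamma\in(0,1]$. Throughout, we assume that for some $b>0$ and $r=n^{-1/(2k+d)-b}$,

$$\sup_z|\hat p(z)-p(z)|=O(n^{-b}),\qquad \hat p(z)=\frac{\#\{i:|x_i-z|\le r\}}{nv_dr^d}.\tag{4}$$

For small $b$, $nr^d$ is a positive power of $n$. Hence (4) holds for regular grids, with $p\equiv1$. By Bernstein's inequality and a union bound over a fine grid of balls, it also holds almost surely for independent draws from $p$. Risks are conditional on the design.

A *binning* $\mathcal I$ is a partition of $\{1,\dots,n\}$ into nonempty sets $I_j$, with sizes $n_j$ and average responses $\bar y_j$. It may depend on the design in any way, but not on the responses. Define

$$R(\mathcal I)=\inf_{\hat f}\sup_{f\in H^k(Q)}\mathbb E\|\hat f-f\|^2,\qquad R(n,m)=\min_{\mathcal I\text{ with at most }m\text{ bins}}R(\mathcal I),$$

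where $\hat f$ ranges over all functions of the bin averages and the design. Thus $R(n,n)$ is the unbinned minimax risk.

The symbol $\varepsilon_n$ denotes any quantity that is $O(n^{-a})$ for some $a>0$ depending only on $k,d,\gamma,b$. It may change from line to line, as may the positive constants $c$ and $C$. All statements are for sufficiently large $n$.

### 2.2 Known Asymptotic Results

Put $\tau=\sigma^2n^{-1}\int p^{-1}$ and $\rho=p^{-1}/\int p^{-1}$. Pinsker's cutoff, weights and risk are

$$N=\Big(\frac{(k+d)(2k+d)Q}{dkv_d\tau}\Big)^{1/(2k+d)},\qquad w_l=\big(1-(|l|/N)^k\big)_+,\qquad R_n=\frac{kv_d}{k+d}\,\tau N^d.\tag{5}$$

In particular $R_n\asymp N^d/n\asymp N^{-2k}$. Comparing sums with integrals gives

$$QN^{-2k}=\frac{d\,R_n}{2k+d},\qquad \tau\sum w_l=(1+\varepsilon_n)R_n,\qquad \tau\sum w_l^2=(1+\varepsilon_n)\frac{2k\,R_n}{2k+d}.\tag{6}$$

By the symmetry of the lattice, $\sum w_l^2(2\pi l\cdot t)^2=\Lambda|t|^2$ for all $t$, where $\Lambda=4\pi^2d^{-1}\sum|l|^2w_l^2$. The same comparison gives

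$$\tau\Lambda=(1+\varepsilon_n)\kappa N^2R_n,\qquad \kappa=\frac{8\pi^2k(k+d)}{(d+2)(k+d+2)(2k+d+2)}.\tag{7}$$

The next result is used only for comparison.

**Lemma 1** *(Lin and Brown 2004) For $d=1$, $\sigma=1$ and an equally spaced design, optimally tuned periodic Gaussian kernel regularization has asymptotic maximal risk*
$$R_n^G=(2k+1)k^{-2k/(2k+1)}Q^{1/(2k+1)}n^{-2k/(2k+1)}$$
*over $H^k(Q)$.*

Since $(1+c/k)^k$ increases with $k$, for $k\ge1$ we have

$$\frac{R_n^G}{R_n}=\Big[\Big(1+\frac1k\Big)\Big(1+\frac1{2k}\Big)\Big]^{2k/(2k+1)}\ge3^{2/(2k+1)}>1+\frac2{2k+1}.\tag{8}$$

We also need the basic theorem of optimal quantization.

**Lemma 2** *(Zador 1982; Graf and Luschgy 2000, Theorem 6.2) There is a constant $Z_d\in(0,\infty)$ such that, for every bounded measurable $g\ge0$ on $[0,1]^d$,*
$$\lim_{m\to\infty}m^{2/d}\inf_{\#A\le m}\int\operatorname{dist}(x,A)^2g(x)\,dx=Z_d\|g\|_{d/(d+2)},\qquad \|g\|_{s}=\Big(\int g^s\Big)^{1/s}.$$

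It is known that $Z_1=1/12$, $Z_2=5/(18\sqrt3)$ and $Z_d\ge\frac d{d+2}v_d^{-2/d}$ (see Graf and Luschgy 2000).

The same limit holds for the distance on the torus. One inequality is clear, since that distance is smaller. For the other, add to $A$ a fixed finite set at distance less than $\eta$ from every point. The two distances to $A$ then agree on $[\eta,1-\eta]^d$. Apply the lemma there and let $\eta\to0$.

## 3 The Structure of the Binning Operator

The upper bounds use bins of controlled shape. Fix $\Gamma\ge1$. A partition $\mathcal B=\{B_j\}$ of $[0,1)^d$ is *regular with mesh $h$* if each cell is convex, has diameter at most $h$, and has volume $|B_j|\ge h^d/\Gamma$. It induces the binning $I_j=\{i:x_i\in B_j\}$. Constants may depend on $\Gamma$.

Let $z_j$ be the centroid of $B_j$ and $q=\max(3,\lceil k\rceil)$. Define three piecewise constant versions of a function $g$ by setting, on $B_j$,

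$$Pg=\frac1{|B_j|}\int_{B_j}g,\qquad P_ng=\frac1{n_j}\sum_{i\in I_j}g(x_i),\qquad \Pi g=\sum_{|\alpha|<q}\frac{\partial^\alpha g(z_j)}{\alpha!}\,\frac1{n_j}\sum_{i\in I_j}(x_i-z_j)^\alpha .$$

The operator $P$ is an orthogonal projection, and $P_n$ describes the observations. The operator $\Pi$ approximates $P_n$ using a fixed number of design moments in each bin.

**Proposition 1** *Let $\mathcal B$ be regular with mesh $h\ge n^{-b/2}/N$, and let $1\le L\le1/h$. Then $n_j\asymp n|B_j|$. For $g_1\in\mathcal T_L$ and $g_2\perp\mathcal T_L$ with $|g_2|_k<\infty$,*

$$\|(I-P)g_1\|+\|(I-P_n)g_1\|\le CLh\|g_1\|,\qquad \|(\Pi-P_n)g_1\|\le Ch^q|g_1|_q,\tag{9}$$

$$\|(I-P)g_2\|+\|(I-P_n)g_2\|\le C(Lh)^{1/2}L^{-k}|g_2|_k.\tag{10}$$

*If $L=2N$, then also $n_j=(1+\varepsilon_n)n|B_j|p(x)$ uniformly in $j$ and $x\in B_j$, and*

$$\|(P_n-P)g_1\|\le\varepsilon_n\|g_1\|,\qquad \|(P_n-P)g_2\|\le\varepsilon_nN^{-k}|g_2|_k.\tag{11}$$

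The appendix contains the proof. By (9), bin averaging can be inverted on low frequencies. This idea, and the use of oscillation estimates to justify it, come from irregular sampling theory (Gröchenig 1992). Smith et al (2018) likewise treat binned observations as averages of $f$ in Gaussian process regression.

## 4 Minimax Estimation from Binned Data

### 4.1 A Corrected Binning Scheme

Let $\mathcal B$ be regular with mesh $h$. Put $\delta=Nh$ and assume

$$n^{-b/2}\le\delta\le\delta_0,\tag{12}$$

where $\delta_0\le1/2$ is a small constant. Let $E$ be the orthogonal projection onto $\mathcal T_{2N}$, and let $G$ be the restriction of $E\Pi$ to that space. By (9), $\|G-I\|\le C\delta\le1/2$. Let $W$ multiply $e_l$ by $w_l$, and let $\bar y=\sum_j\bar y_j1_{B_j}$. The estimator is

$$\hat f=WG^{-1}E\bar y.\tag{13}$$

It undoes the averaging at low frequencies and then applies Pinsker's weights.

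The partitions used below consist of finitely many polytopes repeated on grids. For these, locating a point and computing a Fourier integral over a cell each take $O(1)$ operations. Thus (13) needs one pass through the data, which retains $O(m)$ numbers, and $O(n+m^3)$ operations in all.

The cost of a partition will be expressed through

$$D(\mathcal B)=\sum_j\int_{B_j}|x-z_j|^2\rho(x)\,dx.\tag{14}$$

**Theorem 1** *Under (12), the variance of (13) is*
$$\mathbb E\|\hat f-\mathbb E\hat f\|^2=R_n\Big\{\frac{2k}{2k+d}+\kappa N^2D(\mathcal B)+O(\delta^3)+\varepsilon_n\Big\}.$$

For the bias, write $f_1=Ef$ and $f_2=f-f_1$. Since $\mathbb E\bar y=P_nf$,

$$\mathbb E\hat f-f=\big[(W-I)f_1+WG^{-1}E(P_n-\Pi)f_1+WG^{-1}EP_nf_2\big]-f_2.\tag{15}$$

**Theorem 2** *Under (12), the bias of (13) satisfies*
$$\sup_{f\in H^k(Q)}\|\mathbb E\hat f-f\|^2\le R_n\Big\{\frac d{2k+d}+C\delta^3+\varepsilon_n\Big\}.$$

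Since $N^2D(\mathcal B)\asymp\delta^2$, the leading cost of binning lies entirely in the variance. The next theorem shows that no estimator avoids this cost. Its first part makes no assumption on the bins.

**Theorem 3** *(a) Fix a small $\beta>0$. For every binning $\mathcal I$ with $m$ bins there is a set $A$ of at most $m+C(N/\beta)^d$ points such that*
$$R(\mathcal I)\ge R_n\Big\{1+(1-C\beta^2)\,\kappa N^2\int\operatorname{dist}(x,A)^2\rho(x)\,dx-\varepsilon_n\Big\}.$$
*Here $C$ does not depend on $\beta$, and neither $C$ nor $\varepsilon_n$ depends on $\mathcal I$.*

*(b) For a regular partition satisfying (12),*
$$R(\mathcal B)\ge R_n\{1+\kappa N^2D(\mathcal B)-C\delta^4-\varepsilon_n\}.$$

We prove Theorems 1–3 in the appendix.

### 4.2 Asymptotic Risk of Optimal Binning

We begin with a given partition.

**Theorem 4** *For a regular partition satisfying (12), both $R(\mathcal B)$ and the maximal risk of (13) equal*
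$$R_n\{1+\kappa N^2D(\mathcal B)+O(\delta^3)+\varepsilon_n\}.$$

Proof: Add the bounds of Theorems 1 and 2 and compare with Theorem 3(b). □

We now optimize over all binnings.

**Theorem 5** *Let $k>d/2$ and assume (4).*

*(i) Uniformly in $1\le m\le n$, $\ R(n,m)\asymp n^{-2k/(2k+d)}+m^{-2k/d}$.*

*(ii) $R(n,m)/R_n\to1$ if and only if $m/N^d\to\infty$.*

*(iii) There is $a>0$, depending only on $k,d,\gamma,b$, such that whenever $m/N^d\to\infty$,*
$$R(n,m)=R_n\Big\{1+\big(\kappa Z_d\|\rho\|_{d/(d+2)}+o(1)\big)\frac{N^2}{m^{2/d}}+O(n^{-a})\Big\}.$$
*For each $\eta>0$, the estimator (13) on a suitable regular partition attains this bound with $Z_d$ replaced by $(1+\eta)Z_d$.*

Proof: We start with (iii). For fixed $\beta$, the set in Theorem 3(a) has at most $(1+o(1))m$ points. Lemma 2 then gives the lower bound with an extra factor $1-C\beta^2$ in the middle term, and $\beta$ is arbitrary.

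For the upper bound, we may replace $m$ by $\min(m,\lfloor N^dn^{bd/3}\rfloor)$, since this changes $N^2m^{-2/d}$ only by $\varepsilon_n$. Fix $\eta>0$. By Lemma 2 with $g\equiv1$, some Voronoi partition of the unit cube into $m_0$ convex cells of positive volume has integrated squared distance to the centroids at most $(1+\eta)Z_dm_0^{-2/d}$.

Divide the torus into a fixed number $M^d$ of congruent cubes, small enough that the supremum $\rho_s$ of $\rho$ on the $s$-th cube satisfies $\rho_s\le(1+\eta)\rho$ there. Put
$$m_s=m\,\rho_s^{d/(d+2)}\Big/\sum_t\rho_t^{d/(d+2)}.$$
Cut the $s$-th cube into $\lfloor(m_s/m_0)^{1/d}\rfloor^d$ congruent subcubes, and place a scaled copy of the Voronoi partition in each.

The resulting partition has at most $m$ cells. It is regular with $h\asymp m^{-1/d}$ and with $\Gamma$ independent of $n$, so (12) holds and $\delta\to0$. By scaling,
$$D(\mathcal B)\le(1+\eta+o(1))Z_dM^{-d-2}\sum_s\rho_sm_s^{-2/d}\le\big((1+\eta)^2+o(1)\big)Z_d\|\rho\|_{d/(d+2)}\,m^{-2/d}.$$
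Apply Theorem 4 and note that $\delta^3=o(N^2m^{-2/d})$. The exponents in the remainders $\varepsilon_n$ do not depend on $\beta$ or $\eta$, and their constants are absorbed by decreasing $a$. This proves (iii), and with it the sufficiency in (ii).

Suppose that $m=O(N^d)$ along a subsequence. Use Theorem 3(a) with a fixed $\beta$ such that $C\beta^2\le1/2$. Then $\#A=O(N^d)$, so $N^2\int\operatorname{dist}(x,A)^2\rho\ge c$ by Lemma 2. This proves the necessity in (ii).

For the lower bound in (i), Theorem 3(a) gives $R(n,m)\ge cR_n$. Next choose $L\asymp m^{1/d}$ with $\dim\mathcal T_L>m$. For any binning with at most $m$ bins, some real $g\in\mathcal T_L$ with $\|g\|^2=Q/(1+L^{2k})$ has all bin averages zero. The functions $\pm g$ lie in $H^k(Q)$ and give the same distribution of the binned data. Hence $R(n,m)\ge\|g\|^2\ge cm^{-2k/d}$.

For the upper bound in (i), monotonicity in $m$ lets us assume $m\le N^d$. Use $\lfloor m^{1/d}\rfloor^d$ congruent cubes, and put $L=c/h$ with $c$ small. If $L<1$, then $m$ is bounded and $\hat f=0$ suffices. Otherwise use (13) with $\mathcal T_L$ in place of $\mathcal T_{2N}$ and with $W=I$. By (9), $\|G^{-1}\|\le2$. By (9), (10) and (15), the squared bias is at most $CL^{-2k}$. The variance is at most $4\sigma^2\sum_j|B_j|/n_j\le Cm/n\le CR_n$. □

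Taking $m=n$ in (iii) gives $R(n,n)=(1+\varepsilon_n)R_n$. We can therefore read off the number of bins required for a given efficiency.

**Corollary 1** *Let $\eta_n\to0$ with $\eta_n=n^{-o(1)}$. The least $m$ for which $R(n,m)\le(1+\eta_n)R(n,n)$ is asymptotic to*
$$\big(\kappa Z_d\|\rho\|_{d/(d+2)}/\eta_n\big)^{d/2}N^d.$$

Proof: For fixed $t\in(0,1)$, apply (iii) at $1\pm t$ times this number, and use monotonicity in $m$. □

## 5 Examples

### 5.1 Equally Spaced Data

In this subsection we take the setting of Shi and Yu: $d=1$, $\sigma=1$, $k\ge1$, $x_i=(i-\frac12)/n$, and $m$ divides $n$. The bins are equal intervals with centers $z_j=(j-\frac12)/m$. The average of $e_l$ over the $j$-th bin is $s(l)e_l(z_j)$, where
$$s(l)=\frac{m\sin(\pi l/m)}{n\sin(\pi l/n)},$$
extended by continuity.

Shi and Yu average the squared error over the design points. For estimators with values in $\mathcal T_{2N}$, that loss differs from ours by at most $\varepsilon_n(\|\hat f-f\|^2+N^{-2k})$, by (17) and (19) in the appendix. The upper bounds for (13) and for (16) below therefore hold for both losses.

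We first examine their estimator. Let $K=\sum\hat K_le_l$ be an even kernel with nonnegative summable coefficients, such as the periodic Gaussian kernel. The estimator is $\sum_jc_jK(x-z_j)$, where $c=(\mathbf K+\lambda_BI)^{-1}(\bar y_1,\dots,\bar y_m)^T$ and $\mathbf K_{ij}=K(z_i-z_j)$.

**Proposition 2** *Let $m\to\infty$ and $m/n\to0$. For any deterministic choices of $K$ and $\lambda_B>0$, and for either loss, the maximal risk of this estimator over $H^k(Q)$ is at least $(1+o(1))\pi^4Q/(72m^4)$.*

Proof: We have
$$\sum_jK(x-z_j)e_1(z_j)=m\sum_{t\in\mathbb Z}(-1)^t\hat K_{1+tm}e_{1+tm}(x).$$
Thus $(e_1(z_j))_j$ is an eigenvector of $\mathbf K$ with eigenvalue $m\sum_t\hat K_{1+tm}$, and this eigenvalue bounds the modulus of the display for every $x$. Let $T$ be the linear map taking $f$ to the mean of the estimator. It follows that $|Te_1(x)|\le s(1)$ everywhere.

The functions $\sqrt Q\cos2\pi x$ and $\sqrt Q\sin2\pi x$ lie in $H^k(Q)$. At each $x$, their squared biases add up to $Q|e_1(x)-Te_1(x)|^2\ge Q(1-s(1))^2$. Finally, $1-s(1)\sim\pi^2/(6m^2)$. □

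That estimator therefore needs $m\ge cn^{k/(4k+2)}$ to attain the minimax rate. For $k>2$ this is polynomially more than $n^{1/(2k+1)}$, so Theorem 5 of Shi and Yu fails as stated. The proof of their bias formula replaces $s(l)$ by its limit 1, and the resulting error is not negligible. A bias of order $m^{-2}$ is familiar from binned density estimation (Hall and Wand 1996).

Dividing by $s(l)$ removes the problem. Put $Y_l=m^{-1}\sum_j\bar y_je_{-l}(z_j)$ and

$$\tilde f=\sum_{|l|<N}\frac{w_l}{s(l)}\,Y_l\,e_l.\tag{16}$$

Its coefficients cost $O(n+m\log m)$ operations.

**Theorem 6** *If $m\ge3\sqrt k\,N$, and in particular if $m\ge4.4\sqrt k\,(nQ)^{1/(2k+1)}$, then*
$$\limsup_{n\to\infty}\ \sup_{f\in H^k(Q)}\frac{\mathbb E\|\tilde f-f\|^2}{R_n}\le1+\frac{17}{9(2k+1)}<\frac{R_n^G}{R_n}.$$

Proof: The second condition implies the first because $N^{2k+1}\le(2k+1)nQ$ and $(2k+1)^{1/(2k+1)}\le3^{1/3}$.

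The variable $Y_l$ has variance $1/n$ and mean $\sum_t(-1)^ts(l+tm)\theta_{l+tm}$. For $|l|\le m/2$ we have $|s(l+tm)|\le s(l)$, because $l+tm$ is at distance at least $|l|$ from $n\mathbb Z$.

Put $\omega_j=(|j|/N)^{2k}$. For $|l|<N$,
$$\sum_{t\ne0}\frac1{\omega_{l+tm}-1}\le2\sum_{t\ge1}\frac1{(3t-1)^2-1}\le\frac89.$$
By the Cauchy–Schwarz inequality, the squared bias at frequency $l$ is at most
$$\Big(\omega_l^{1/2}|\theta_l|+\sum_{t\ne0}|\theta_{l+tm}|\Big)^2\le\frac{17}9\Big(\omega_l|\theta_l|^2+\sum_{t\ne0}(\omega_{l+tm}-1)|\theta_{l+tm}|^2\Big).$$
The classes $l+m\mathbb Z$, $|l|<N$, are disjoint. Summing over $l$ and adding $\sum_{|j|\ge N}|\theta_j|^2$ bounds the squared bias by $\frac{17}9QN^{-2k}=17R_n/(9(2k+1))$.

For the variance, $s(l)\ge(\sin u)/u$ with $u=\pi/(3\sqrt k)$. The series of $(u/\sin u)^2$ in $u^2$ has positive coefficients, so
$$s(l)^{-2}\le1+\frac{4\pi^2/27-1}k\le1+\frac1{2k}.$$
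By (6), the variance is at most $(1+o(1))R_n$. The strict inequality follows from (8). □

Thus, for every $k\ge1$, (16) improves on the risk constant stated by Shi and Yu, with order $\sqrt k\,n^{1/(2k+1)}$ bins.

### 5.2 Shape and Placement of the Bins

For $p\equiv1$, congruent cubes give $D(\mathcal B)=(d/12)m^{-2/d}$. By Theorems 4 and 5, in the regime of Corollary 1 they need $(d/(12Z_d))^{d/2}$ times as many bins as the best binning. Hence equal intervals are asymptotically optimal for $d=1$. For $d=2$, squares need $3\sqrt3/5\approx1.039$ times the optimal number, which corresponds to hexagons. For $d=3$, the lower bound on $Z_3$ shows that cubes need at most 13% more bins than any clustering of the design.

For a nonuniform design with $d=1$, place the bin edges at the quantiles of a positive continuous density $g$. Then $12m^2D(\mathcal B)\to\int\rho/g^2$. By Hölder's inequality this is minimized at $g\propto p^{-1/3}$, so the best bins are *narrower where the data are sparse*. The reason is that binning inflates the variance, and the variance is largest in sparse regions.

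Equal-width bins give $\int\rho/g^2=1$. Equal-count bins have $g=p$ and give $\int p^{-3}/\int p^{-1}\ge(\int p^{-1})^2\ge1$. Under integrated squared error they are strictly worse than equal-width bins unless $p$ is uniform.

## 6 Summary

Over a Sobolev ellipsoid, the leading minimax cost of binning is the quantization error of the bins under the weight $1/p$. This gives the necessary and sufficient number of bins for Pinsker's constant, and the exact asymptotic number for a prescribed small loss. An estimator that inverts the averaging before smoothing approaches the bound in $O(n+m^3)$ operations.

The procedures use $k$, $Q$, $\sigma$ and $p$, and we have not treated adaptation. When $m/N^d$ stays bounded, we determine the order of the optimal risk and show that it exceeds Pinsker's, but we do not identify its constant.

## Appendix

**Proof of Proposition 1:**

Let $\Omega_tg(x)=\sup_{|y-x|\le t}|g(y)-g(x)|$. We first show that, for $Lt\le1$,

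$$\|\Omega_tg_1\|\le CLt\|g_1\|,\qquad \|\Omega_tg_2\|\le C(Lt)^{1/2}L^{-k}|g_2|_k.\tag{17}$$

Fix a smooth compactly supported $\chi$ on $\mathbb R^d$ that equals 1 on the unit ball. For $g=\sum\theta_le_l$, apply the embedding $H^k(\mathbb R^d)\subset L^\infty$ to $v\mapsto\chi(v)(g(x+tv)-g(x))$, and integrate over $x$. Parseval's identity gives
$$\|\Omega_tg\|^2\le C\sum_l|\theta_l|^2\,\big\|\chi(v)(e^{2\pi\mathrm i\,tl\cdot v}-1)\big\|^2_{H^k(\mathbb R^d)}\le C\sum_l|\theta_l|^2\psi(t|l|)^2,$$
where $\psi(s)=s$ for $s\le1$ and $\psi(s)=s^k$ for $s\ge1$. For $|l|\le L$ we have $\psi(t|l|)\le Lt$. For $|l|>L$ we have $\psi(t|l|)|l|^{-k}\le(Lt)^{1/2}L^{-k}$, since $k>1/2$. This proves (17).

Let $\nu_n$ be the empirical measure of the design. We have
$$\int g\hat p-\int g\,d\nu_n=\frac1{nv_dr^d}\sum_i\int_{|z-x_i|\le r}(g(z)-g(x_i))\,dz,$$
which is at most $\int\hat p\,\Omega_rg$ in modulus. Hence, by (4),

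$$\Big|\int g\,d\nu_n-\int gp\Big|\le C\|\Omega_rg\|_1+\varepsilon_n\|g\|_1.\tag{18}$$

For real $g$, the bound $\Omega_r(g^2)\le2|g|\Omega_rg+(\Omega_rg)^2$ then gives

$$\Big|\int g^2d\nu_n-\int g^2p\Big|\le C\|g\|\,\|\Omega_rg\|+C\|\Omega_rg\|^2+\varepsilon_n\|g\|^2.\tag{19}$$

For a cell $B$, let $B^+$ be its closed $r$-neighborhood and $B^\partial$ that of its boundary. We have $r/h\le Cn^{-b/2}$, and convexity gives $|B^\partial|\le Crh^{d-1}=\varepsilon_nh^d$. Also $\Omega_r(g1_B)\le1_{B^+}\Omega_rg+1_{B^\partial}|g|$. So (18) and the Cauchy–Schwarz inequality yield

$$\Big|\int_Bg\,d\nu_n-\int_Bgp\Big|\le h^{d/2}\big(C\|\Omega_rg\|_{L^2(B^+)}+\varepsilon_n\|g\|_{L^2(B^+)}\big).\tag{20}$$

Taking $g=1$ shows that $n_j=(1+\varepsilon_n)n\int_{B_j}p$. In particular, no bin is empty.

Both $|g-Pg|$ and $|g-P_ng|$ are at most $\Omega_hg$. With (17), this proves (10) and the first part of (9). By Taylor's theorem on a convex cell,
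$$|(\Pi-P_n)g_1|\le Ch^q\sum_{|\alpha|=q}\big(|\partial^\alpha g_1|+\Omega_h\partial^\alpha g_1\big),$$
and (17) gives the second part of (9).

If $L=2N$, then $h\le1/(2N)$, so $p$ varies by $\varepsilon_n$ on each cell. This gives the formula for $n_j$. Dividing (20) by $\nu_n(B)$, we obtain
$$\|(P_n-P)g\|_{L^2(B)}\le C\|\Omega_rg\|_{L^2(B^+)}+\varepsilon_n\|g\|_{L^2(B^+)}.$$
The sets $B_j^+$ have bounded overlap, by the bounds on diameter and volume. Square, sum over the cells, and apply (17) with $t=r$. Since $Nr=\varepsilon_n$, this proves (11). □

**Proof of Theorem 1:**

Let $\bar\rho=P\rho$ and $g_l=(G^{-1})^*e_l$ for $|l|<N$. The $l$-th coefficient of $\hat f$ is $w_l\langle\bar y,g_l\rangle$. By Proposition 1, its variance is

$$w_l^2\sum_j\frac{\sigma^2}{n_j}\Big|\int_{B_j}g_l\Big|^2=(1+\varepsilon_n)\,\tau w_l^2\int\bar\rho\,|Pg_l|^2.\tag{21}$$

Put $\Delta=E(I-P)E$, so that $\|\Delta\|=\|(I-P)E\|^2\le C\delta^2$. By (9) and (11), $\|G-(I-\Delta)\|\le C\delta^3+\varepsilon_n$. Therefore
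$$\|g_l-e_l-\Delta e_l\|\le C\delta^3+\varepsilon_n .$$

Let $U_l=\int\bar\rho\,|(I-P)e_l|^2$. Multiplication by $\bar\rho$ commutes with $P$, and $\int\bar\rho=1$, so $\int\bar\rho\,|Pe_l|^2=1-U_l$.

By Hölder continuity and Fejér approximation, $\bar\rho$ is uniformly within $\varepsilon_n$ of an element of $\mathcal T_N$. Hence $\|(I-E)(\bar\rho e_l)\|\le\varepsilon_n$, and
$$\langle\bar\rho Pe_l,P\Delta e_l\rangle=\langle\bar\rho e_l,\Delta e_l\rangle+O(\delta^3)=\langle\bar\rho e_l,(I-P)e_l\rangle+O(\delta^3)+\varepsilon_n=U_l+O(\delta^3)+\varepsilon_n.$$
Expanding the square, we find
$$\int\bar\rho\,|Pg_l|^2=1+U_l+O(\delta^3)+\varepsilon_n.$$

On $B_j$, a Taylor expansion at the centroid gives $|(I-P)e_l(x)|^2=(2\pi l\cdot(x-z_j))^2+O(\delta^3)$. Thus
$$\sum w_l^2U_l=\Lambda D(\mathcal B)+N^d\big(O(\delta^3)+\varepsilon_n\big).$$
Sum (21) over $l$ and use (6) and (7). □

**Proof of Theorem 2:**

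Put $t_1=|f_1|_k$ and $t_2=|f_2|_k$, so that $t_1^2+t_2^2\le Q$. We bound the three terms in the bracket of (15).

Since $1-w_l\le(|l|/N)^k$, we have $\|(W-I)f_1\|\le N^{-k}t_1$. Since $q\ge\max(k,3)$, (9) gives $\|(P_n-\Pi)f_1\|\le C\delta^3N^{-k}t_1$. Since $Ef_2=0$,
$$EP_nf_2=E(P_n-P)f_2-E(I-P)\,(I-P)f_2.$$
By (9)–(11), its norm is at most $(\varepsilon_n+C\delta^{3/2})N^{-k}t_2$.

The bracket in (15) is orthogonal to $f_2$, and $\|f_2\|^2\le(2N)^{-2k}t_2^2\le N^{-2k}t_2^2/2$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}N^{2k}\|\mathbb E\hat f-f\|^2&\le\big[(1+C\delta^3)t_1+(C\delta^{3/2}+\varepsilon_n)t_2\big]^2+t_2^2/2\\&\le(1+C\delta^3+\varepsilon_n)(t_1^2+t_2^2/2)+t_2^2/2\ \le\ (1+C\delta^3+\varepsilon_n)Q.\end{aligned}$$
Now use (6). □

**Proof of Theorem 3:**

We follow Pinsker's method of a Gaussian prior that is nearly supported on the ellipsoid. We then identify the extra posterior variance caused by binning with a clustering objective.

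*Step 1: the prior.* Choose a real $u\in\mathcal T_{\sqrt N}$ with $\|u-p^{-1/2}\|_\infty\le\varepsilon_n$. Let $\varphi(x)$ be the vector of real orthonormal trigonometric functions, indexed by $|l|<N$, with a sine and a cosine for each pair $\pm l\neq0$. Put $\phi=u\varphi$, and regard $W$ as the diagonal matrix of the $w_l$. For $\zeta\in(0,1)$, let $f=\phi^T\vartheta$, where the $\vartheta_l$ are independent centered Gaussian variables with variances
$$\sigma_l^2=\frac{\sigma^2}n\,\frac{(1-\zeta)w_l}{1-(1-\zeta)w_l}.$$
These satisfy $\sigma_l^2\le\sigma^2/(n\zeta)$ and $|l|^{2k}\sigma_l^2\le(1-\zeta)\sigma^2n^{-1}N^{2k}w_l(1-w_l)$.

Write $\|f\|_H^2=\|f\|^2+|f|_k^2$. Since $ue_l\in\mathcal T_{|l|+\sqrt N}$, we have $\|ue_l\|_H^2\le(|l|^{2k}+CN^{2k-1/2})\|u\|^2$. By (6),
$$\mathbb E\|f\|_H^2=\sum_l\sigma_l^2\|ue_l\|_H^2\le(1+\varepsilon_n)\{(1-\zeta)Q+CN^{-1/2}/\zeta\},$$
where $\varepsilon_n$ does not depend on $\zeta$. Take $\zeta=n^{-a'}$, with $a'>0$ so small that this is at most $(1-\zeta/2)Q$ and $\zeta\ge N^{-1/8}$.

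As a function of the standardized coordinates, $\|f\|_H$ is Lipschitz with squared constant at most $CN^{2k}/(n\zeta)\le CN^{-d}/\zeta$. Gaussian concentration gives
$$\mathbb P(f\notin H^k(Q))\le\exp(-c\zeta^3N^d),$$
which is smaller than every negative power of $n$.

In the definition of $R(\mathcal I)$ we may assume $\|\hat f\|^2\le Q$, by projection. Also $\mathbb E\|f\|^4\le3Q^2$. By the Cauchy–Schwarz inequality, the event $f\notin H^k(Q)$ contributes at most $\varepsilon_nR_n$ to the average risk. Hence $R(\mathcal I)$ is at least the Bayes risk minus $\varepsilon_nR_n$.

*Step 2: the Bayes risk.* A bar with subscript $j$ denotes the average over the design points of bin $j$. Put
$$V=\frac1n\sum_j\sum_{i\in I_j}(\phi(x_i)-\bar\phi_j)(\phi(x_i)-\bar\phi_j)^T.$$
The information matrix of the bin averages is
$$\sigma^{-2}\sum_jn_j\bar\phi_j\bar\phi_j^T=n\sigma^{-2}\Big(\int\phi\phi^Td\nu_n-V\Big).$$
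The components of $\phi$ lie in $\mathcal T_{2N}$, and $u^2p=1+\varepsilon_n$. So (17) and (19) give $\int\phi\phi^Td\nu_n\preceq(1+\varepsilon_n)I$.

The prior precision is $n\sigma^{-2}((1-\zeta)^{-1}W^{-1}-I)$, and $I\preceq W^{-1}$. Thus the posterior precision is at most $n\sigma^{-2}(\mu W^{-1}-V)$, where $1\le\mu\le1+\varepsilon_n$. For matrices $X\succ V\succeq0$ one has $(X-V)^{-1}\succeq X^{-1}+X^{-1}VX^{-1}$. The posterior covariance $\Sigma$ therefore satisfies
$$\Sigma\succeq\frac{\sigma^2}{n\mu^2}(W+WVW).$$

Let $F=\sum w_le_l$, so that $\phi(z)^TW\phi(x)=u(z)u(x)F(z-x)$. Denote this function of $z$ by $\Psi(x)$. For any $L^2$-valued map $\Psi$, put
$$\mathcal D(\Psi)=\frac1n\sum_j\sum_{i\in I_j}\|\Psi(x_i)-\bar\Psi_j\|^2.$$
The Bayes risk equals $\int\phi(z)^T\Sigma\phi(z)\,dz$, so it is at least
$$\frac{\sigma^2}{n\mu^2}\Big(\|u\|^2\sum w_l+\mathcal D(\Psi)\Big).$$

We replace $\Psi(x)$ by the simpler map $\Phi(x)=F(\cdot-x)/p(x)$. Weights at neighboring lattice points differ by at most $CN^{-1/2}$. By Parseval's identity, $\int\sin^2(\pi t_s)F(t)^2dt\le CN^{d-1}$ for each coordinate $t_s$. Since $\|F\|^2\le CN^d$, Hölder's inequality gives $\int|t|^{2\gamma}F(t)^2dt\le CN^{d-\gamma}$, with $|t|$ the distance to 0 on the torus. Therefore
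$$\|\Psi(x)-\Phi(x)\|^2\le\int(\varepsilon_n+C|t|^{2\gamma})F(t)^2dt\le\varepsilon_nN^d.$$
As $\mathcal D^{1/2}$ is a seminorm and $\mathcal D(\Phi)\le CN^d$, it follows that $|\mathcal D(\Psi)-\mathcal D(\Phi)|\le\varepsilon_nN^d$. Using (6), we obtain, uniformly over all binnings,

$$R(\mathcal I)\ge(1-\varepsilon_n)R_n+\frac{\sigma^2}n\mathcal D(\Phi).\tag{22}$$

*Step 3: distances between the $\Phi(x)$.* Translates of $F$ have equal norms, so
$$\|\Phi(x)-\Phi(y)\|^2\ge\frac{S(x-y)}{p(x)p(y)},\qquad S(t)=\|F(\cdot-t)-F\|^2=4\sum w_l^2\sin^2(\pi l\cdot t).$$
For $t\in[-\frac12,\frac12]^d$ we have

$$S(t)\ge(1-CN^2|t|^2)\Lambda|t|^2,\qquad S(t)\ge cN^d\min(N^2|t|^2,1).\tag{23}$$

The first bound follows from $\sin^2s\ge s^2-s^4/3$. For the second, restrict the sum to $\max_s|l_s|\le M=\lfloor N/(2\sqrt d)\rfloor$, where $w_l\ge1-2^{-k}$. Over this cube,
$$4\sum\sin^2(\pi l\cdot t)=2(2M+1)^d\Big(1-\prod_{s=1}^d\frac{\sin((2M+1)\pi t_s)}{(2M+1)\sin(\pi t_s)}\Big).$$
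Each factor is a normalized Dirichlet kernel, of modulus at most $1-c\min(M^2t_s^2,1)$. This proves (23).

Suppose that the design points indexed by a nonempty set $J$ have diameter at most $\beta/N$, where $\beta$ is small. Lift them to a set of the same diameter in $\mathbb R^d$, and let $\bar x_J$ be their mean. The density $p$ varies by $\varepsilon_n$ on these points. For any $v\in L^2$, the first bound in (23) gives

$$\sum_{i\in J}\|\Phi(x_i)-v\|^2\ge\frac1{2\,\#J}\sum_{i,i'\in J}\|\Phi(x_i)-\Phi(x_{i'})\|^2\ge(1-C\beta^2-\varepsilon_n)\Lambda\sum_{i\in J}\frac{|x_i-\bar x_J|^2}{p(x_i)^2}.\tag{24}$$

*Step 4: proof of (a).* Let
$$J_j=\{i\in I_j:\ \|\Phi(x_i)-\bar\Phi_j\|^2<c_1\beta^2N^d\}.$$
If $c_1$ is a small enough constant, the triangle inequality and the second bound in (23) show that the points of $J_j$ have diameter at most $\beta/N$.

Let $A$ consist of the means $\bar x_{J_j}$ of the nonempty $J_j$, together with a grid of $O((N/\beta)^d)$ points. Since $\Lambda\le CN^{d+2}$, the grid can be chosen so that
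$$\Lambda\operatorname{dist}(x,A)^2/p(x)^2\le c_1\beta^2N^d\quad\text{for all }x.$$
Use (24) for the indices in $J_j$, and this last inequality for the remaining indices. We get
$$\mathcal D(\Phi)\ge(1-C\beta^2-\varepsilon_n)\Lambda\int\frac{\operatorname{dist}(x,A)^2}{p(x)^2}\,d\nu_n(x).$$

The function $g=N^2\operatorname{dist}(\cdot,A)^2/p^2$ is bounded by a constant, and $\Omega_rg\le C(Nr+r^\gamma)=\varepsilon_n$. Both bounds are uniform in the binning. By (18),
$$\int g\,d\nu_n=N^2\int\frac{\operatorname{dist}(x,A)^2}{p(x)}\,dx+\varepsilon_n.$$
Since $\sigma^2/(np)=\tau\rho$, part (a) follows from (7) and (22).

*Step 5: proof of (b).* Here (24) applies to each whole bin, with $\beta=\delta$. Apply (20) to $g(x)=|x-\bar x_{I_j}|^2$, for which $g\le Ch^2$ and $\Omega_rg\le Crh$ on $B_j^+$. As $p$ varies by $\varepsilon_n$ on $B_j$,
$$\frac1n\sum_{i\in I_j}\frac{|x_i-\bar x_{I_j}|^2}{p(x_i)^2}\ge\frac1{p(z_j)}\int_{B_j}|x-\bar x_{I_j}|^2dx-\varepsilon_nh^{d+2}\ge\int_{B_j}\frac{|x-z_j|^2}{p(x)}\,dx-\varepsilon_nh^{d+2}.$$
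The last step uses that $z_j$ is the centroid. Sum over the at most $\Gamma h^{-d}$ cells, and use (7), (22) and $N^2D(\mathcal B)\le\delta^2$. □

## References

[1] Agarwal, S., Makhija, Y., Saket, R. and Raghuveer, A. (2024). Aggregating data for optimal and private learning. arXiv:2411.19045.

[2] Alaoui, A. and Mahoney, M. W. (2015). Fast randomized kernel ridge regression with statistical guarantees. *Advances in Neural Information Processing Systems* **28**.

[3] Doumèche, N., Bach, F., Biau, G. and Boyer, C. (2025). Fast kernel methods: Sobolev, physics-informed, and additive models. arXiv:2509.02649.

[4] Efromovich, S. (1996). On nonparametric regression for iid observations in a general setting. *Annals of Statistics* **24** 1126–1144.

[5] Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions.* Lecture Notes in Mathematics 1730, Springer.

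[6] Gröchenig, K. (1992). Reconstruction algorithms in irregular sampling. *Mathematics of Computation* **59** 181–194.

[7] Hall, P. and Wand, M. P. (1996). On the accuracy of binned kernel density estimators. *Journal of Multivariate Analysis* **56** 165–184.

[8] Javanmard, A., Fahrbach, M. and Mirrokni, V. (2024). PriorBoost: an adaptive algorithm for learning from aggregate responses. *International Conference on Machine Learning* **41**.

[9] Lin, Y. and Brown, L. D. (2004). Statistical properties of the method of regularization with periodic Gaussian reproducing kernel. *Annals of Statistics* **32** 1723–1743.

[10] Nussbaum, M. (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. *Annals of Statistics* **13** 984–997.

[11] Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission* **16** 120–133.

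[12] Poor, H. V. (1988). Fine quantization in signal detection and estimation. *IEEE Transactions on Information Theory* **34** 960–972.

[13] Rudi, A., Camoriano, R. and Rosasco, L. (2015). Less is more: Nyström computational regularization. *Advances in Neural Information Processing Systems* **28**.

[14] Shi, T. and Yu, B. (2006). Binning in Gaussian kernel regularization. *Statistica Sinica* **16** 541–567. Also Technical Report 689, Department of Statistics, University of California, Berkeley.

[15] Smith, M. T., Álvarez, M. A. and Lawrence, N. D. (2018). Gaussian process regression for binned data. arXiv:1809.02010.

[16] Yang, Y., Pilanci, M. and Wainwright, M. J. (2017). Randomized sketches for kernels: fast and optimal nonparametric regression. *Annals of Statistics* **45** 991–1023.

[17] Zador, P. L. (1982). Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Transactions on Information Theory* **28** 139–149.

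[18] Zhang, K., Tsang, I. W. and Kwok, J. T. (2008). Improved Nyström low-rank approximation and error analysis. *International Conference on Machine Learning* **25** 1232–1239.

[19] Zhu, Y. and Lafferty, J. (2018). Quantized minimax estimation over Sobolev ellipsoids. *Information and Inference* **7** 31–82. arXiv:1503.07368.
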